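# Representation Dynamics of Finite Ensembles with Trained Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle et al. (2021) showed that, without rewards, an ensemble of temporal difference predictions aligns its shared features with the leading eigenvectors of the transition operator. Their theorem requires infinitely many prediction heads, all frozen at initialisation. We remove both requirements. For any ensemble size and any learning rates, alignment occurs from almost every initialisation if and only if a conserved matrix is positive definite. We determine its exact exponential rate and a sharp threshold on the number of heads. We also show that training the heads can change the answer. For a nonzero, nonnegative reward and a small positive head learning rate, the eigenvectors are generically replaced by value functions at longer horizons.

## 1 Introduction

Many reinforcement learning agents attach several value heads to one representation (Osband et al., 2016; Anschel et al., 2017). The standard account of what such an ensemble does to its features, due to Lyle et al. (2021), concerns infinitely many heads that never move. Real heads are finite in number and are trained. Does the account survive? How many heads does it need? Is a slowly trained head a small perturbation of a frozen one? Lyle et al. observed different behaviour in simulations with trained heads, and left its analysis open.

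We answer these questions in their model, whose dynamics become nonlinear once the heads are trained. Our main result, Theorem 4.1, gives a necessary and sufficient condition for alignment without rewards, together with the exact rate. It needs neither reversibility nor a separation of timescales. Theorem 4.4 treats nonzero rewards, where frozen heads turn out to be a singular limit.

Linearisation does not suffice for the main result. As the features shrink, all of them approach one direction, so their span is determined by very small differences between them. The nonlinear terms can dominate those differences. Section 5 gives a four-state example in which this changes the limiting subspace.

## 2 Background

### 2.1 Value functions and features

Fix a policy in a Markov decision process with $n$ states. Let $P$ be its transition matrix, $R\in\mathbb R^n$ its expected reward, and $\gamma\in(0,1)$ the discount. Write
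$$A=I-\gamma P,\qquad V_\eta=(I-\eta P)^{-1}R,\qquad V=V_\gamma .$$
A representation is a matrix $\Phi\in\mathbb R^{n\times K}$ with $K<n$. Its columns are the features, and $\langle\Phi\rangle$ is their span. The Grassmann distance $d$ between subspaces of equal dimension is the Euclidean norm of their vector of principal angles. Unmarked matrix norms are Frobenius norms.

**Assumption 2.1.** $P$ has real eigenvalues $1=\lambda_1>\dots>\lambda_n$, with unit right eigenvectors $U_1,\dots,U_n$.

The vectors $U_{1:K}$ are the *eigen-basis functions* (EBFs). Lyle et al. assume real eigenvalues of distinct moduli, which implies Assumption 2.1 after reordering. We order by value, since the decay rates are $1-\gamma\lambda_i$.

### 2.2 Ensemble prediction

An ensemble predicts $\Phi w^1,\dots,\Phi w^M$. With $W=[w^1,\dots,w^M]$ and learning rates $\alpha>0$, $\beta\ge0$, temporal difference (TD) learning follows
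$$\dot\Phi=\alpha(R\mathbf 1^\top-A\Phi W)W^\top,\qquad \dot W=\beta\,\Phi^\top(R\mathbf 1^\top-A\Phi W).\tag{1}$$
"Almost every initialisation" refers to Lebesgue measure on $(\Phi_0,W_0)$.

Theorem 4.1 of Lyle et al. takes $\beta=0$ and independent $\mathcal N(0,\sigma_w^2)$ weights, and lets $M\to\infty$. For $(\alpha,\sigma_w^2)=(1/M,1)$ the limit is $\dot\Phi=-A\Phi$. For $(\alpha,\sigma_w^2)=(1,1/M)$ it is $\dot\Phi=-A\Phi+R\epsilon^\top$, with $\epsilon\sim\mathcal N(0,I)$. They deduce that $\langle\Phi_t-\Phi_\infty\rangle\to\langle U_{1:K}\rangle$, where $\Phi_\infty=0$ when $R=0$.

## 3 Learning dynamics

We first reduce (1) to a system whose dimension does not depend on $M$, and then determine when the features collapse. All proofs are in the appendices.

### 3.1 Warm-up: an exact equation for any ensemble

Set
$$G=\alpha WW^\top,\qquad \mu=\alpha W\mathbf 1,\qquad N=\alpha M,\qquad C=G-\beta\Phi^\top\Phi .$$
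The matrix $C$ is the *imbalance*, familiar from the theory of linear networks (Arora et al., 2018; Du et al., 2018).

**Lemma 3.1.** Solutions of (1) exist for all $t\ge0$, and are bounded if $\beta>0$. The matrix $C$ is constant, and
$$\dot\Phi=-A\Phi(C+\beta\Phi^\top\Phi)+R\mu^\top,\qquad \dot\mu=\beta\Phi^\top(NR-A\Phi\mu).\tag{2}$$

For $\beta=0$, both scalings of Section 2.2 give $C\to I$, with $\mu\to0$ in the first and $\mu\sim\mathcal N(0,I)$ in the second. Thus (2) contains the infinite-ensemble equations as a special case.

### 3.2 Representation collapse

Write $C=C_+-C_-$ for the decomposition into positive and negative parts. If $\beta>0$ or $M\ge K$, then $C$ is invertible for almost every initialisation.

**Proposition 3.2.** Let $R=0$, let $P$ be any transition matrix, and let $C$ be invertible. Then $(\Phi_t,W_t)$ converges, with $\beta\Phi_\infty^\top\Phi_\infty=C_-$ and $G_\infty=C_+$. The rank of $\Phi_\infty$ is the number of negative eigenvalues of $C$.

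> **Key insight.** Without rewards, the rank that survives training is fixed at initialisation and does not depend on the environment.

## 4 Auxiliary task dynamics

We now study the span of the features. Table 1 summarises the results.

| Reward | Heads | Rank of $\Phi_\infty$ | Subspace behaviour |
|---|---|---|---|
| $R=0$ | $\beta\ge0$, $C\succ0$ | $0$ | $\langle\Phi_t\rangle\to$ EBFs |
| $R=0$ | $\beta>0$, $C\not\succ0$ | $\operatorname{rank}C_-$ | $\langle\Phi_t\rangle\not\to$ EBFs |
| any | $\beta=0$, $M\ge K$ | at most $1$ | $\langle\Phi_t-\Phi_\infty\rangle\to$ EBFs |
| $R^\top V>0$ | small $\beta>0$, $M>K$ | $1$ | $\langle\Phi_t-\Phi_\infty\rangle\to\langle V_{\gamma_1},\dots,V_{\gamma_K}\rangle$ |

*Table 1: Generic behaviour of finite ensembles, under the hypotheses stated below.*

### 4.1 Ensemble prediction without rewards

**Theorem 4.1.** Let Assumption 2.1 hold and let $R=0$. Let $M\ge1$, $\alpha>0$ and $\beta\ge0$ be arbitrary, with $M\ge K$ if $\beta=0$. For almost every initialisation the following hold, where $c_1$ is the smallest eigenvalue of $C=\alpha W_0W_0^\top-\beta\Phi_0^\top\Phi_0$.

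1. If $c_1>0$, then $\Phi_t$ has rank $K$ for all large $t$, and
$$d(\langle\Phi_t\rangle,\langle U_{1:K}\rangle)=\Theta\big(e^{-\gamma(\lambda_K-\lambda_{K+1})c_1t}\big)\qquad\text{as }t\to\infty .$$
2. Otherwise, every column of $\Phi_\infty$ has a nonzero coefficient on each of $U_1,\dots,U_n$. In particular, the angle between each feature and $\langle U_{1:K}\rangle$ tends to a positive limit.

Hence $\langle\Phi_t\rangle\to\langle U_{1:K}\rangle$ if and only if $\alpha W_0W_0^\top\succ\beta\Phi_0^\top\Phi_0$.

With frozen heads, $K$ heads are therefore enough. This extends to any reward: when $\beta=0$, the difference $\Phi_t-V\mu^\top C^{-1}$ solves the zero-reward equation. With trained heads, the number required has a sharp threshold.

**Corollary 4.2.** In Theorem 4.1, let $\beta>0$, let $W_0$ have independent $\mathcal N(0,\sigma_w^2)$ entries, and put $M_*=\beta\|\Phi_0\|_{\rm op}^2/(\alpha\sigma_w^2)$. For almost every $\Phi_0$ and every $x>0$, the probability that $\langle\Phi_t\rangle\to\langle U_{1:K}\rangle$ is

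- at least $1-e^{-x^2/2}$ if $\sqrt M>\sqrt{M_*}+\sqrt K+x$;
- at most $e^{-x^2/2}$ if $\sqrt M<\sqrt{M_*}-x$.

Both scalings of Section 2.2 have $\alpha\sigma_w^2=1/M$. As $M\to\infty$, the probability of alignment then tends to one if $\beta\|\Phi_0\|_{\rm op}^2<1$, and to zero if $\beta\|\Phi_0\|_{\rm op}^2>1$.

> **Key insight.** An ensemble learns the EBFs exactly when its heads initially outweigh its features in every direction, after accounting for the learning rates.

In a gridworld simulation with trained heads, Lyle et al. reported a feature approaching the eigenvector with the most negative eigenvalue. This cannot be the generic long-time behaviour of the exact flow.

**Corollary 4.3.** Let $R=0$ and $\beta>0$, and let $P$ be real-diagonalisable with $1$ as a simple eigenvalue. For almost every initialisation, no feature converges in direction to an eigenvector whose eigenvalue is less than $1$.

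### 4.2 Ensemble prediction with rewards

We next assume $R^\top V>0$. This holds for every nonzero $R\ge0$, since then $V\ge R$. It also holds for every nonzero $R$ if $P$ is doubly stochastic, since then $\|P\|_{\rm op}=1$. No spectral assumption is needed.

**Theorem 4.4.** Let $P$ be any transition matrix, let $R^\top V>0$, and let $b\ge1$. There is $\beta_0>0$, depending only on $(P,\gamma,R,K,b)$, with the following property. Let $M>K$, $\alpha M\le b$ and $0<\beta<\beta_0$. Then, for almost every initialisation with $\|\Phi_0\|\le b$ and $G_0\succeq I/b$:

1. $\Phi_t\to\Phi_\infty=Vu_\infty^\top$ for some $u_\infty\neq0$, and $\Phi_tw_t^m\to V$ for every $m$.
2. Let $g_1,\dots,g_K$ be the eigenvalues of $C+\beta|V|^2u_\infty u_\infty^\top$, and let $\omega=2\beta|u_\infty|^2R^\top V$. The numbers $\gamma_k=\gamma g_k/(g_k-\omega)$ are distinct and lie in $(\gamma,1)$. If $R,PR,\dots,P^{K-1}R$ are linearly independent, then
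$$d\big(\langle\Phi_t-\Phi_\infty\rangle,\langle V_{\gamma_1},\dots,V_{\gamma_K}\rangle\big)\to0 .$$

The bound $\beta_0$ does not depend on $M$, so the theorem covers arbitrarily large ensembles in the first scaling of Section 2.2. There the frozen-head limit predicts $\Phi_t\to0$ along the EBFs. With trained heads the features do not vanish, and the limiting subspace differs from $\langle U_{1:K}\rangle$ whenever $R\notin\langle U_{1:K}\rangle$.

> **Key insight.** With rewards, slowly trained heads behave differently from frozen ones. The features approach their limit along value functions with longer horizons than the one being learnt.

## 5 An example with repeated eigenvalues

One might expect Theorem 4.1 to need only the gap $\lambda_K>\lambda_{K+1}$, as the power method does. This is false once the heads are trained.

**Proposition 5.1.** Let $P$ be the simple random walk on a four-cycle, with eigenvalues $1,0,0,-1$ and orthonormal eigenvectors $U_{1:4}$. Let $R=0$, $K=3$ and $M\ge3$. Consider initialisations for which the eigenvalues $0<c_1<c_2<c_3$ of $C$ satisfy
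$$\gamma c_2>(1+\gamma)c_1+(1-\gamma)c_3 .\tag{3}$$
For almost every such initialisation, $d(\langle\Phi_t\rangle,\langle U_{1:3}\rangle)$ tends to $0$ if $\beta=0$, and to $\pi/2$ if $\beta>0$.

Condition (3) is open, and holds for example at $\gamma=0.9$, $c=(1,4,5)$. However small $\beta>0$ is, the span then asymptotically contains the alternating eigenvector $U_4$.

## 6 Related work

The closest work is Lyle et al. (2021), whose model we use. Lyle et al. (2022) apply its frozen-head, infinite-ensemble limit to feature collapse under sparse rewards. Proposition 3.2 gives the exact limiting rank without these restrictions.

Tang and Munos (2023) show that joint TD learning is a gradient flow for reversible chains. They also obtain a monotone spectral objective for symmetric chains, isotropic rewards and instantaneously optimal heads. Le Lan et al. (2023), again with instantaneously optimal heads, identify critical representations as invariant subspaces and prove instability of the non-leading ones for identity cumulants. Li et al. (2026) give finite-sample feature learning guarantees for ReLU critics on a constructed family of environments. These results do not determine the limiting span for (1).

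Conservation of imbalance is known for linear networks (Arora et al., 2018; Du et al., 2018), and Tarmoun et al. (2021) and Min et al. (2021) use it to bound convergence rates of the loss. The boundedness argument in Lemma 3.1 is in the spirit of Brandfonbrener and Bruna (2020). Our use of centre-stable manifolds with a countable cover follows Lee et al. (2016) and Panageas and Piliouras (2017). We also use classical ideas: asymptotic integration, Lyapunov–Perron estimates, Cauchy-type determinants, and the link between the leading order of a determinant and an optimal assignment.

## 7 Conclusion

We have determined exactly when a finite, jointly trained ensemble learns the EBFs without rewards, and how fast. We have also found two settings, repeated eigenvalues and nonzero rewards, in which arbitrarily slow training of the heads changes the limit.

Our rates are asymptotic, with constants that depend on the initialisation. Theorem 4.4 requires small $\beta$ and $R^\top V>0$. Removing those conditions, and treating trained heads with distinct cumulants, are not addressed here.

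## References

- Anschel, Baram and Shimkin (2017). Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*.
- Arora, Cohen and Hazan (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
- Brandfonbrener and Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations* 31.
- Lee, Simchowitz, Jordan and Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Le Lan, Tu, Rowland, Harutyunyan, Agarwal, Bellemare and Dabney (2023). Bootstrapped representations in reinforcement learning. *ICML*.
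- Li, Zhang, Zou and Zhang (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- Lyle, Rowland and Dabney (2022). Understanding and preventing capacity loss in reinforcement learning. *ICLR*.
- Lyle, Rowland, Ostrovski and Dabney (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Min, Tarmoun, Vidal and Mallada (2021). Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
- Osband, Blundell, Pritzel and Van Roy (2016). Deep exploration via bootstrapped DQN. *NIPS*.
- Panageas and Piliouras (2017). Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*.
- Shub (1987). *Global Stability of Dynamical Systems*. Springer.
- Tang and Munos (2023). Towards a better understanding of representation dynamics under TD-learning. *ICML*.
- Tarmoun, França, Haeffele and Vidal (2021). Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*.

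# Appendices

## A Additional results

We use three published facts.

- **(F1)** Suppose the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the points whose forward orbits stay in a sufficiently small neighbourhood of the equilibrium form a null set (Shub, 1987, Theorem III.7).
- **(F2)** Let $S$ be a compact manifold of equilibria of a smooth vector field. Suppose that at each point of $S$, all but $\dim S$ eigenvalues of the Jacobian have negative real part. Then orbits starting near $S$ converge to points of $S$, and the limit is a $C^1$ function of the starting point (Fenichel, 1979).
- **(F3)** For a $K\times M$ standard Gaussian matrix with $M\ge K$, each of the events $s_{\min}<\sqrt M-\sqrt K-x$ and $|\text{first row}|>\sqrt M+x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, and Gaussian concentration).

Preimages of null sets under submersions, including time-$T$ flow maps, are null. The map $W_0\mapsto C$ is a submersion where $W_0$ has rank $K$. The map $W_0\mapsto(C,\mu_0)$ is a submersion where $[W_0^\top,\mathbf 1]$ has rank $K+1$, because $\delta W\,[W_0^\top,\mathbf 1]$ is then arbitrary. So for $M\ge K$ it suffices to prove a statement for almost every $(C,\Phi_0)$, and for $M>K$ for almost every $(C,\Phi_0,\mu_0)$.

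The dynamics are equivariant under $(\Phi,W)\mapsto(\Phi O,O^\top W)$ for orthogonal $O$, so a fixed $C$ may be taken diagonal. When $R=0$ and $\beta>0$, passing to $(\sqrt\beta\,\Phi,\sqrt\alpha\,W)$ reduces (1) to the case $\alpha=\beta=1$.

### A.1 Entries and minors of a collapsing representation

In this subsection $R=0$, and $A=U\Lambda U^{-1}$, where $U$ is real with unit columns and $\Lambda=\operatorname{diag}(a_i)$ satisfies $0<a_1<a_2\le\dots\le a_n$. Let $C=\operatorname{diag}(c_k)$ with $0<c_1<\dots<c_K$. With $Z=U^{-1}\Phi$ and $B=U^\top U$, equation (2) reads
$$\dot Z=-\Lambda Z(C+\beta Z^\top BZ).\tag{4}$$

Put $s_i=a_i-a_1$ and $y_k=c_k-c_1$. Put $\theta=2a_1c_1$ if $\beta>0$, and $\theta=\infty$ if $\beta=0$. Assume $s_iy_k\ne\theta$ for all $i,k$, which holds for almost every $C$.

Call the cell $(i,k)$ *free* if $s_iy_k<\theta$, and *forced* otherwise. The first row and first column are free. The *cost* of a cell is $\min(s_iy_k,\theta)$, and we set
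$$r_{ik}=a_ic_1+a_1y_k+\min(s_iy_k,\theta).$$
For a free cell, $r_{ik}=a_ic_k$.

**Lemma A.1.** For every $Z_0$, the limits $L_{ik}=\lim_{t\to\infty}e^{r_{ik}t}Z_{ik}(t)$ exist. Write $\xi_{ik}=L_{ik}$ for the free cells. For forced cells,
$$L_{ik}=-\beta\,\xi_{11}\xi_{i1}\xi_{1k}\,\frac{a_i}{s_iy_k-\theta}.\tag{5}$$
For each nonzero polynomial $Q$, we have $Q(\xi)\ne0$ for almost every $Z_0$.

*Proof.* If $\beta=0$ then $\xi=Z_0$, so let $\beta>0$. First take $Z_0$ in a small complex ball about $0$, keeping ordinary transposes in (4), and write $\varepsilon=\|Z_0\|$. Since $\frac{d}{dt}\|Z\|\le-a_1c_1\|Z\|+O(\|Z\|^3)$, we have $\int_0^\infty\|Z\|^2dt=O(\varepsilon^2)$. The rows and columns satisfy
$$\dot Z_{i\cdot}=-a_iZ_{i\cdot}(C+\beta Z^\top BZ),\qquad \dot Z_{\cdot k}=-\Lambda(c_kI+\beta ZZ^\top B)Z_{\cdot k}.$$
Grönwall's inequality therefore gives
$$\|Z\|=O(\varepsilon e^{-a_1c_1t}),\qquad |Z_{i\cdot}|=O(\varepsilon e^{-a_ic_1t}),\qquad |Z_{\cdot k}|=O(\varepsilon e^{-a_1c_kt}).$$
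Hence $\dot Z_{ik}=-a_ic_kZ_{ik}-f_{ik}$, where
$$f_{ik}=\beta a_iZ_{i\cdot}Z^\top BZ_{\cdot k}=O\big(\varepsilon^3e^{-(a_ic_k+\theta-s_iy_k)t}\big).$$

For a free cell, $e^{a_ic_kt}f_{ik}$ is integrable, uniformly on the ball. So $\xi_{ik}$ exists, is holomorphic in $Z_0$, and equals $Z_{ik}(0)+O(\varepsilon^3)$. For a forced cell, the exponent in the bound on $f_{ik}$ is $r_{ik}<a_ic_k$, so $Z_{ik}=O(e^{-r_{ik}t})$.

We have $r_{ik}>a_ic_1$ for $k>1$, and $r_{ik}>a_1c_k$ for $i>1$. Consequently
$$e^{a_ic_1t}Z_{i\cdot}\to\xi_{i1}e_1^\top,\qquad e^{a_1c_kt}Z_{\cdot k}\to\xi_{1k}e_1,\qquad e^{a_1c_1t}Z\to\xi_{11}e_1e_1^\top.\tag{6}$$
As $B_{11}=1$, a forced cell has $e^{r_{ik}t}f_{ik}\to\beta a_i\xi_{i1}\xi_{11}\xi_{1k}$. The function $\zeta=e^{r_{ik}t}Z_{ik}$ solves $\dot\zeta=-(s_iy_k-\theta)\zeta-e^{r_{ik}t}f_{ik}$, which gives (5).

Now take any real $Z_0$. Since $C+\beta Z^\top BZ\succeq c_1I$, we have $\|Z_t\|\le e^{-a_1c_1t}\|Z_0\|$, so the orbit enters the ball at some time $T$. Thus the limits exist, and $L_{ik}(Z_0)=e^{r_{ik}T}L_{ik}(Z_T)$. Formula (5) persists because $r_{ik}=r_{11}+r_{i1}+r_{1k}$ for forced cells.

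The same relation shows that $\xi$ is real-analytic on $\mathbb R^{n\times K}$. Its derivative at $0$ is surjective, so its image contains an open set. Hence $Q\circ\xi$ is a nonzero analytic function, and its zero set is null. ∎

For a $K$-element set $I\subset[n]$, let $\Delta_I(t)$ be the minor of $Z_t$ on the rows $I$. Let $\tau(I)$ be the least total cost of a bijection $\sigma:I\to[K]$, viewed as a set of cells, and put
$$r(I)=c_1\sum_{i\in I}a_i+a_1\sum_ky_k+\tau(I).$$
All forced cells have the same cost, so many bijections can be optimal. The next lemma shows that their contributions do not cancel.

**Lemma A.2.** The limit of $e^{r(I)t}\Delta_I(t)$ exists. It is nonzero for almost every $Z_0$ in each of these cases:

- $K=1$;
- $1\in I$ and $\beta=0$;
- $1\in I$ and the $a_i$, $i\in I$, are distinct.

*Proof.* By Lemma A.1, the limit is the polynomial
$$Q_I(\xi)=\sum_{\sigma\text{ optimal}}\operatorname{sgn}(\sigma)\prod_{i\in I}L_{i\sigma(i)},$$
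and it suffices to show $Q_I\not\equiv0$. For $K=1$ we have $Q_{\{i\}}=\xi_{i1}$. So let $K\ge2$ and $1\in I$.

*Reduction to one determinant.* Call $(i,k)$ *interior* if $i,k\ge2$. These are exactly the cells of positive cost. An optimal bijection avoids $(1,1)$, since replacing $(1,1),(i,k)$ by $(1,k),(i,1)$ lowers the cost.

Fix an optimal bijection. Let $F$ be its set of free interior cells, and $m$ its number of forced cells. Delete row $1$, column $1$, and the rows and columns of $F$. This leaves rows $I'$ and columns $J'$, with $|I'|=|J'|=m+1$.

View $Q_I$ as a polynomial in the free interior variables. These do not occur in (5). The coefficient of the monomial $\prod_{(i,k)\in F}\xi_{ik}$ therefore collects the optimal bijections whose set of free interior cells is exactly $F$. If $m=0$, as is always the case for $\beta=0$, there is only one. The coefficient is then $\pm\xi_{i1}\xi_{1k}\not\equiv0$, where $I'=\{i\}$ and $J'=\{k\}$.

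Let $m\ge1$. Every extension of $F$ avoiding $(1,1)$ uses exactly $m$ cells of $I'\times J'$, and each cell of $I'\times J'$ lies in such an extension. If one of these cells were free, an extension would add less than $m\theta$ to the cost of $F$, contradicting optimality. So all of $I'\times J'$ is forced, and all these extensions are optimal. By (5), the coefficient equals
$$\pm(\beta\xi_{11})^m\prod_{i\in I'}\xi_{i1}\prod_{k\in J'}\xi_{1k}\cdot\det\begin{pmatrix}0&\mathbf 1^\top\\ \mathbf 1&T\end{pmatrix},\qquad T_{ik}=\frac{s_i+a_1}{s_iy_k-\theta}.$$

*The determinant is nonzero.* Let $(v_0,(v_k)_{k\in J'})$ lie in the kernel. Then $\sum_{k\in J'}v_k=0$, and the rational function
$$f(s)=v_0+\sum_{k\in J'}v_k\frac{s+a_1}{sy_k-\theta}$$
vanishes at the $m+1$ distinct points $s_i$, $i\in I'$. Put $b_k=\theta/y_k$. These numbers are distinct, and $s_i>b_k>0$ because the cells are forced. Counting degrees gives, for some constant $\kappa$,
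$$f(s)=\kappa\,\frac{\prod_{i\in I'}(s-s_i)}{\prod_{k\in J'}(s-b_k)}.$$
Since $\sum_{k\in J'}v_k=0$, we have $f(0)=v_0=f(-a_1)$. That is,
$$\kappa\,\frac{\prod s_i}{\prod b_k}=\kappa\,\frac{\prod(s_i+a_1)}{\prod(b_k+a_1)}.$$
But $s_i/b_k>(s_i+a_1)/(b_k+a_1)$ for all $i\in I'$, $k\in J'$. So $\kappa=0$ and $f\equiv0$. The residues at the $b_k$ give $v_k=0$, and then $v_0=0$. ∎

### A.2 Components that survive

The next lemma uses Proposition 3.2, whose proof in Appendix B does not depend on it.

**Lemma A.3.** Let $R=0$ and $\beta>0$, and let $\ell^\top A=a\ell^\top$ with $\ell\neq0$ real. For almost every initialisation with $C\not\succ0$, every entry of $\ell^\top\Phi_\infty$ is nonzero.

*Proof.* Take $\alpha=\beta=1$, and note that $a>0$. The row vector $z=\ell^\top\Phi$ satisfies $\dot z=-azG$. Let $\mathcal B$ be the forward-invariant Borel set of points $p=(\Phi,W)$ for which $C$ is invertible, $C\not\succ0$ and $z_t\to0$. We first show that $\mathcal B$ is null.

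*Step 1: on $\mathcal B$, $z$ decays exponentially.* Let $\Pi_-$ be the orthogonal projector onto the negative eigenspace of $C$. The proof of Proposition 3.2 shows that $W^\top\Pi_-\in L^2(0,\infty)$. Also $\int_t^\infty|zW|^2=|z_t|^2/(2a)$. By Cauchy–Schwarz,
$$|z_t\Pi_-|\le a\int_t^\infty|zW|\,\|W^\top\Pi_-\|=o(|z_t|).$$
Since $G_t\to C_+$, it follows that $zGz^\top\ge c|z|^2$ for large $t$, whenever $c$ is less than every absolute eigenvalue of $C$. Thus $z_t=O(e^{-act})$.

*Step 2: a local statement.* Let $p_*$ be the limit of an orbit in $\mathcal B$, with associated matrices $C_*$ and $G_*=(C_*)_+$. Let $\mathcal B_*$ consist of the points of $\mathcal B$ whose forward orbits stay in the open $\varepsilon$-ball about $p_*$. We claim that $\mathcal B_*$ is null for small $\varepsilon$. By (F1), we may assume that the Jacobian at $p_*$ has no eigenvalue with positive real part.

Let $g$ be the least absolute eigenvalue of $C_*$, and put $\kappa=ag/4$. In a suitable inner product, the quadratic form of the Jacobian at $p_*$ is at most $\kappa/2$ on unit vectors. So for small $\varepsilon$, any two orbits in $\mathcal B_*$ satisfy
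$$|p_t-p'_t|=O(e^{\kappa t}|p_0-p_0'|).\tag{7}$$
Implied constants in this step are independent of $\varepsilon$ and of the orbits.

Let $\Pi\ne0$ be the orthogonal projector onto $\ker G_*$, and write $\|x\|_r=\sup_te^{rt}|x_t|$. Suppose that $\dot x=-axG_*+f$ and $\|x\|_r<\infty$, with $r\in\{\kappa,2\kappa\}$. Integrating $x\Pi$ backwards from infinity, and $x(I-\Pi)$ forwards from $0$, gives
$$|x_0\Pi|\le\|f\|_r/\kappa,\qquad \|x\|_r\le|x_0|+2\|f\|_r/\kappa.\tag{8}$$

By Step 1, $\|z\|_{2\kappa}<\infty$ on $\mathcal B_*$. Apply (8) with $x=z$ and $f=-az(G-G_*)$. Since $G-G_*=O(\varepsilon)$ and $|z_0|=O(\varepsilon)$, we get $\|z\|_{2\kappa}=O(\varepsilon)$.

Next take $x=z-z'$ for two orbits in $\mathcal B_*$, so that $f=-ax(G-G_*)-az'(G-G')$. By (7),
$$\|f\|_\kappa=O(\varepsilon)\big(\|x\|_\kappa+|p_0-p_0'|\big).$$
Now (8) gives first $\|x\|_\kappa=O(|p_0-p_0'|)$, and then
$$|\ell^\top(\Phi_0-\Phi_0')\Pi|=O(\varepsilon)\,|p_0-p_0'|.$$
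Fix a direction on which the linear map $p\mapsto\ell^\top\Phi\Pi$ does not vanish. For small $\varepsilon$, each line in that direction meets $\mathcal B_*$ at most once. By Fubini's theorem, $\mathcal B_*$ is null.

*Step 3: conclusion.* Countably many of these balls cover all the limits $p_*$. Each orbit in $\mathcal B$ lies in one of the corresponding sets $\mathcal B_*$ at some integer time. So $\mathcal B$ is null, and $\ell^\top\Phi_\infty\neq0$ almost everywhere on $\{C\not\succ0\}$.

Finally, the symmetry $(\Phi,W)\mapsto(\Phi O,O^\top W)$ preserves Lebesgue measure and sends $\ell^\top\Phi_\infty$ to $\ell^\top\Phi_\infty O$. A nonzero vector has no zero entry after Haar-almost every orthogonal transformation. Fubini's theorem completes the proof. ∎

## B Proofs

The eigenvalues of $A$ have positive real part, so there is $H\succ0$ with $HA+A^\top H=I$. Put $\|X\|_H^2=\operatorname{tr}(X^\top HX)$. For symmetric $G$,
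$$2\operatorname{tr}(X^\top HAXG)=\operatorname{tr}(X^\top XG).\tag{9}$$

### Proof of Lemma 3.1

With $E=R\mathbf 1^\top-A\Phi W$, both $G$ and $\beta\Phi^\top\Phi$ have derivative $\alpha\beta(\Phi^\top EW^\top+WE^\top\Phi)$. So $C$ is constant, and (2) follows by substitution. For $\beta=0$ the equation is affine. In general, (9) gives
$$\tfrac{d}{dt}\|\Phi\|_H^2=-\alpha\|\Phi W\|^2+2\alpha R^\top H\Phi W\mathbf 1\le-\tfrac\alpha2\|\Phi W\|^2+2N|HR|^2.\tag{10}$$
For $\beta>0$, the quantity $\alpha\|\Phi W\|^2=\operatorname{tr}(\Phi^\top\Phi C)+\beta\|\Phi^\top\Phi\|^2$ tends to infinity with $\|\Phi\|$. Hence $\Phi$ is bounded, and conservation of $C$ bounds $W$. ∎

### Proof of Proposition 3.2

If $\beta=0$, then $C\succ0$ and (9) gives $\Phi_t\to0$. Otherwise take $\alpha=\beta=1$ and $C=\operatorname{diag}(c_k)$. By (10), $\Phi W\in L^2(0,\infty)$.

Put $\phi_k=\Phi e_k$ and $q_k=W^\top e_k$. Multiplying $Ce_k=c_ke_k$ by $\Phi$ and by $W^\top$ gives
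$$(\Phi\Phi^\top+c_kI)\phi_k=\Phi Wq_k,\qquad (W^\top W-c_kI)q_k=(\Phi W)^\top\phi_k.$$
Moreover, $\dot\phi_k=-A\Phi Wq_k$ and $\dot q_k=-(A\Phi W)^\top\phi_k$.

If $c_k>0$, the first identity and boundedness give $\phi_k\in L^2$. Its derivative is bounded, so $\phi_k\to0$. Also $\dot q_k\in L^1$, so $q_k$ converges. If $c_k<0$, the second identity likewise gives $q_k\in L^2$, $q_k\to0$, and convergence of $\phi_k$.

In the limit, $WW^\top$ is supported on the positive block of $C$ and $\Phi^\top\Phi$ on the negative block. Their difference is $C$, so they equal $C_+$ and $C_-$. ∎

### Proof of Theorem 4.1

Part 2 is Lemma A.3, applied to each row of $U^{-1}$. For $\beta=0$ and $M\ge K$, this case has measure zero.

For part 1, $C\succ0$ forces $M\ge K$, and almost every such $C$ meets the conditions of Section A.1 with $a_i=1-\gamma\lambda_i$. Put
$$\rho=c_1(a_{K+1}-a_K)=\gamma(\lambda_K-\lambda_{K+1})c_1.$$
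Costs are nondecreasing in the row index, so $\tau(I)\ge\tau([K])$. Therefore
$$r(I)\ge r([K])+\rho\qquad\text{for all }I\ne[K].$$

Some optimal bijection sends the largest index $j$ of $I$ to column $1$, because replacing $(i,1),(j,k)$ by $(i,k),(j,1)$ does not raise the cost. Column $1$ costs nothing, so $\tau(I)$ depends only on $I\setminus\{j\}$. For $I^*=\{1,\dots,K-1,K+1\}$ this gives $r(I^*)=r([K])+\rho$.

By Lemma A.2, for almost every $Z_0$ the minor $\Delta_{[K]}$ is eventually nonzero. Moreover, $e^{\rho t}\Delta_I/\Delta_{[K]}$ converges for every $I\ne[K]$, and the limit is nonzero for $I=I^*$.

Split $Z$ into its first $K$ rows $Z_{\rm top}$ and the remaining rows $Z_{\rm bot}$. In the basis $U$, the subspace $\langle\Phi_t\rangle$ is the graph of $Y_t=Z_{\rm bot}Z_{\rm top}^{-1}$. By Cramer's rule, the entries of $Y_t$ are the ratios $\pm\Delta_I/\Delta_{[K]}$ with $|I\setminus[K]|=1$. So $\|Y_t\|=\Theta(e^{-\rho t})$.

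Graph coordinates form a smooth chart of the Grassmannian about $\langle U_{1:K}\rangle$, and $d$ is a Riemannian distance. Hence $d(\langle\Phi_t\rangle,\langle U_{1:K}\rangle)=\Theta(\|Y_t\|)$. ∎

### Proof of Corollary 4.2

By Theorem 4.1 and Fubini's theorem, for almost every $\Phi_0$ the probability equals that of $C\succ0$. This event holds if $s_{\min}(W_0/\sigma_w)>\sqrt{M_*}$. It fails if $|W_0^\top v|/\sigma_w\le\sqrt{M_*}$, where $v$ is a top right singular vector of $\Phi_0$. Both bounds follow from (F3) and rotation invariance. ∎

### Proof of Corollary 4.3

Let $\ell$ be a left eigenvector of $P$ with eigenvalue $1$. It annihilates the right eigenvectors for all other eigenvalues. If $C\not\succ0$, the claim therefore follows from Lemma A.3.

If $C\succ0$, then (6) gives $e^{a_1c_1t}\Phi_t\to\xi_{11}U_1v^\top$, where $v$ is a unit eigenvector of $C$ for $c_1$. Almost everywhere, $\xi_{11}\neq0$ and $v$ has no zero entry. Every feature then converges in direction to $\pm U_1$. ∎

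### Proof of Theorem 4.4

*Step 1: coordinates and bounds.* Take $\beta\le1/(2b^3)$, so that $G_t\succeq C\succeq I/(2b)$. Define
$$u=G^{-1}\mu,\qquad D=\Phi-Vu^\top,\qquad \nu=N-u^\top Gu=\alpha|\mathbf 1-W^\top u|^2.$$
Since $M>K$, we have $\nu_0>0$ almost everywhere. Equation (2) becomes $\dot\Phi=-ADG$ and $\dot\mu=\beta\Phi^\top(\nu R-ADGu)$. Also $\dot G=-\beta(\Phi^\top ADG+GD^\top A^\top\Phi)$. Differentiating the definitions gives
$$\dot u=\beta\nu G^{-1}\Phi^\top R+\beta D^\top A^\top\Phi u,\qquad \dot\nu=-2\beta\nu R^\top\Phi u,\qquad \dot D=-ADG-V\dot u^\top.\tag{11}$$

Below, the constants $\kappa$, $L$ and those in $O(\beta)$ depend only on $(P,\gamma,R,K,b)$, and we decrease $\beta_0$ as needed. We have $0<\nu\le b$ and $|u|^2\le2b^2$, and (10) bounds $\|\Phi_t\|$ uniformly. Put $\delta=\|D\|_H$ and $h=\nu|u|$. By (9), (11) and $\Phi=D+Vu^\top$, there are $\kappa,L>0$ such that, for almost every $t$,
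$$\dot\delta\le-2\kappa\delta+L\beta h,\qquad |\dot h|\le L\beta(h+\delta),\qquad |\dot\nu|\le L\beta\nu.$$
If $L\beta\le\kappa/2$, the function $\psi=\kappa\delta-L\beta h$ satisfies $\dot\psi\le-\frac32\kappa\psi$. So either $\psi>0$ for all time, or $\psi\le0$ from some time on.

*Step 2: the first alternative is null.* If $\psi>0$ throughout, then $\dot\delta\le-\kappa\delta$, so $\delta$ and $h$ decay at rate at least $\kappa$. Since $\nu_t\ge\nu_0e^{-\kappa t/2}$, we get $u\to0$, and hence $(\Phi,\mu)\to0$.

For fixed $C$, linearise (2) at the origin. Each eigenvalue $c$ of $C$ gives a block
$$\dot\phi=-cA\phi+Rm,\qquad \dot m=\beta NR^\top\phi.$$
A number $\lambda>0$ is an eigenvalue of this block if $\lambda=\beta NR^\top(\lambda I+cA)^{-1}R$. The right side is positive at $\lambda=0$ and tends to $0$ as $\lambda\to\infty$, so such a $\lambda$ exists. By (F1), the orbits converging to the origin form a null set. We discard them.

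*Step 3: convergence.* For large $t$ we now have $\|D\|=O(\beta)\,\nu|u|$. Here $u\ne0$, since otherwise the orbit would be at the origin. Therefore
$$R^\top\Phi u=|u|^2\big(R^\top V+O(\beta)\big)\ge\tfrac12|u|^2R^\top V.$$
So $\nu$ decreases and $u^\top Gu=N-\nu$ increases. As $G$ is bounded, $|u|$ is bounded away from $0$.

By (11), $\nu$ decays exponentially, and hence so do $D$ and $\dot u$. Thus $u\to u_\infty\neq0$ and $\Phi_t\to Vu_\infty^\top$. Also $\Phi W=DW+V(W^\top u)^\top\to V\mathbf 1^\top$, because $\nu\to0$. This proves part 1.

*Step 4: the limit is generic.* Fix $C$ with simple spectrum. The limits in Step 3 lie on the manifold of equilibria
$$S=\{D=0,\ \nu=0\}=\{D=0,\ u^\top Cu+\beta|V|^2|u|^4=N\},$$
a smooth radial graph over the unit sphere. Near $S$, the variables $(u/|u|,\nu,D)$ are coordinates for (2).

By (11), the Jacobian on $S$ is block triangular. Its tangential block is zero, and its $\nu$-block is $-2\beta|u|^2R^\top V<0$. Its $D$-block is $D\mapsto-ADG-\beta|u|^2VV^\top AD$, which is stable by (9) for small $\beta$.

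By (F2), the limit map is $C^1$ near $S$. It is the identity on $S$, so it is a submersion onto $S$ nearby. Hence, almost everywhere, $u_\infty$ is orthogonal to no eigenvector of $C$.

An eigenvector of $G_\infty=C+\beta|V|^2u_\infty u_\infty^\top$ orthogonal to $u_\infty$ would be an eigenvector of $C$, so there is none. In particular the $g_k$ are distinct, and their eigenvectors $v_k$ satisfy $u_\infty^\top v_k\ne0$. Since $g_k\ge1/(2b)$ and $0<\omega=O(\beta)$, the $\gamma_k$ are distinct and lie in $(\gamma,1)$.

*Step 5: the direction of approach.* By (11), $E=D/\nu$ solves
$$\dot E=-AEG+2\beta(R^\top\Phi u)E-\beta V\big(R^\top\Phi G^{-1}+u^\top\Phi^\top AE\big).$$
This is an affine equation with convergent coefficients. By (9), its linear part is uniformly contracting in $\|\cdot\|_H$ for small $\beta$. So $E$ converges to the equilibrium $E_\infty$ of the limiting equation. Multiplying the equilibrium condition by $v_k$ gives
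$$(g_kA-\omega I)E_\infty v_k=-\beta\Big(\frac{(R^\top V)\,u_\infty^\top v_k}{g_k}+|u_\infty|^2V^\top AE_\infty v_k\Big)V.$$
The first term in the bracket is nonzero, so $E_\infty v_k\ne0$. Since $g_kA-\omega I=(g_k-\omega)(I-\gamma_kP)$, the vector $AE_\infty v_k$ is a nonzero multiple of $V_{\gamma_k}$.

Finally, $\dot\Phi/\dot\nu\to AE_\infty G_\infty/\omega$. By l'Hôpital's rule, $(\Phi_t-\Phi_\infty)v_k/\nu_t$ tends to a nonzero multiple of $V_{\gamma_k}$.

It remains to check that these limits are independent. A relation $\sum_kx_kV_{\gamma_k}=0$ gives $q(P)R=0$, where $q(s)=\sum_kx_k\prod_{j\ne k}(1-\gamma_js)$ has degree less than $K$. By hypothesis $q\equiv0$, and evaluating at $1/\gamma_k$ gives $x_k=0$. This proves part 2. ∎

### Proof of Proposition 5.1

Here $(a_1,\dots,a_4)=(1-\gamma,1,1,1+\gamma)$, so Section A.1 applies. If $\beta=0$, the second case of Lemma A.2 lets the proof of Theorem 4.1(1) go through unchanged.

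Let $\beta>0$, and let $z_i$ be the rows of $Z$. Both $z_2$ and $z_3$ solve $\dot z=-zG$. Their cross product $\chi$ therefore solves $\dot\chi=-\chi\,((\operatorname{tr}G)I-G)$. The least eigenvalue of $(\operatorname{tr}G)I-G$ is the sum of the two smallest eigenvalues of $G$. This is at least $c_1+c_2$, because $G\succeq C$. Consequently
$$|\Delta_{\{1,2,3\}}|\le|z_1|\,|\chi|=O\big(e^{-((2-\gamma)c_1+c_2)t}\big).$$

The numbers $a_1,a_2,a_4$ are distinct. By Lemma A.2, $|\Delta_{\{1,2,4\}}|=\Theta(e^{-r(\{1,2,4\})t})$ almost everywhere. Since $\tau(\{1,2,4\})\le\theta$,
$$r(\{1,2,4\})\le3c_1+(1-\gamma)(c_2+c_3)<(2-\gamma)c_1+c_2,$$
where the last inequality is (3).

The subspaces $\langle\Phi_t\rangle$ and $\langle U_{1:3}\rangle$ are eventually hyperplanes of $\mathbb R^4$, so $d$ is the angle between their normals. Thus
$$\cos d=\frac{|\Delta_{\{1,2,3\}}|}{\big(\sum_I\Delta_I^2\big)^{1/2}}\le\frac{|\Delta_{\{1,2,3\}}|}{|\Delta_{\{1,2,4\}}|}\to0.\qquad∎$$
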